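# A converse to the monotonization of linear programs with two nonzeroes per column

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum turns a linear program with at most two nonzeroes per column into a generalized flow problem by making two copies of each variable and averaging them. We ask what more copies can achieve. Consider the class of real matrices whose columns each lie in one of several given subspaces, all of dimension at least two. We prove that if finitely many copies suffice for every matrix in the class, then two copies suffice, and the class has at most two nonzeroes per column in a suitable basis. For an individual matrix the answer depends on arithmetic. Algebraic entries always suffice. Up to row operations and column scaling, they are also necessary for sparse, well connected matrices that are far from having two nonzeroes per column. For integer data, a single column with three nonzeroes can force the network to grow at least linearly with the bit length of the entries.

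*Keywords:* Generalized flow; Monotone constraints; Strongly polynomial reductions; Algebraic numbers

## 1. Introduction

Let $A$ be a real $n\times m$ matrix with nonzero columns $a_1,\dots,a_m$, and consider the problem

$$\text{(LP)}\qquad \text{Min } cx\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u .$$

We call $A$ an *LP2 matrix* if every column has at most two nonzeroes. It is *column-monotone* if, in addition, no column has two nonzeroes of the same sign. A column-monotone system is a generalized network flow problem. Its rows are the nodes, its columns are the arcs, and the two entries of a column determine the gain of the arc.

Hochbaum [12] showed that every LP2 problem can be made column-monotone by replacing each variable with two copies. Copying a feasible solution gives a feasible flow, and averaging a feasible flow gives a feasible solution. This scheme makes sense for any number of copies and any matrix. Which linear programs can be monotonized if more copies are allowed?

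**Definition 1.** A *monotonization* of $A$ consists of a finite column-monotone matrix $\tilde A$, a partition of its columns into sets $E_1,\dots,E_m$, and weights $w_\alpha\ge0$ with $\sum_{\alpha\in E_j}w_\alpha=1$ for each $j$. The arcs in $E_j$ are the *copies* of column $j$. The copying and averaging maps

$$(Cx)_\alpha=x_j\quad(\alpha\in E_j),\qquad (S\tilde x)_j=\sum_{\alpha\in E_j}w_\alpha\tilde x_\alpha$$

are required to satisfy

$$C(\ker A)\subseteq\ker\tilde A,\qquad S(\ker\tilde A)\subseteq\ker A. \tag{1}$$

One monotonization serves for all costs, all bounds and all consistent right-hand sides. Given $b=Ax^0$, put $\tilde b=\tilde ACx^0$, and give each arc $\alpha\in E_j$ the bounds of $x_j$ and the cost $w_\alpha c_j$. Since $SC=I$, both maps preserve feasibility and objective value. Hochbaum's construction has $2n$ nodes and two copies of each column, each of weight $\frac12$.

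Row operations and nonzero column scalings affect neither the existence of a monotonization nor its size. Indeed, (1) depends on $A$ only through its kernel, and the copies of a column can be scaled along with it. We call $A$ *algebraic* if such operations can make all its entries algebraic numbers.

Every algebraic matrix, and in particular every rational one, can be monotonized (Section 2). For this we adapt a construction of Haller [11] from Banach space theory. The size of the resulting network depends on the entries of $A$. The size of Hochbaum's network does not, which is why her reduction can be used in strongly polynomial algorithms [2,18]. The contribution here is a set of converse theorems, valid for arbitrary gains and any finite number of copies.

1. *One extra nonzero is too many.* We give a $3\times10$ matrix $A(\theta)$ that is LP2 except for one entry. It can be monotonized if and only if $\theta$ is algebraic. For integer $\theta\ge2$ it needs at least $\frac16\log_2\theta$ nodes (Theorem 4.1).

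2. *Either two copies suffice or no number does.* Fix subspaces of dimension at least two, and take all real matrices whose columns each lie in one of them. All these matrices can be monotonized if and only if one change of basis makes them all LP2 (Theorem 5.1).

3. *For generic entries, LP2 is the exact limit on well connected matrices.* "Well connected" means that full row rank and connectivity survive the removal of any two rows together with the columns that meet them. Such a matrix with algebraically independent nonzero entries can be monotonized if and only if it is LP2 (Theorem 6.1).

4. *Far from LP2, only arithmetic matters.* Let $A$ be well connected, with at most $s\le n-2$ nonzeroes per column, and suppose that deleting $s$ rows cannot make it LP2. Then $A$ can be monotonized if and only if it is algebraic (Theorem 6.2).

The difficulty is that gains are arbitrary real numbers, so they can absorb the entries of $A$, as they do in Hochbaum's construction. We show that this can happen only in restricted places. Each node has a natural position in $\mathbb R^n$. Outside the span of a set of columns, the copies of those columns form an ordinary network, with no gains. If that network is nonempty and the set is connected, the network prevents the columns from being deformed.

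These results concern monotonizations only, and do not exclude other reductions to flow problems. They also do not classify all real matrices; the cases left open are described at the end of Section 6.

After reviewing related work, we give the constructions in Section 2 and analyze an arbitrary monotonization in Section 3. Sections 4–6 apply the analysis to prove the four results.

### 1.1. Related results

Hochbaum's transformation is the column counterpart of the one of Hochbaum et al. [13] for inequalities in two variables. Végh [18] used it to solve LP2 feasibility in strongly polynomial time, and Dadush et al. [2] obtained a strongly polynomial algorithm for LP2 optimization. We know of no earlier converse to the transformation.

Grohe et al. [10] use copying and averaging in the opposite direction, to shrink a linear program along an equitable partition. Itai [14] and Ding et al. [5] reduce general linear programs to flows with two commodities. Fiorini and Pashkovich [6] prove size lower bounds for extended formulations by uncapacitated flows without gains.

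Haller [11] recently embedded $\ell_\infty^n$ isometrically into the transportation cost space of a finite metric space. The continuous precursor is due to Godefroy and Kalton [9]. Haller's construction rests on the differentiation formula for box splines [3]. Lemma 2.1 is essentially that construction, applied to arbitrary integer vectors, and we do not claim its idea as new.

Arithmetic obstructions to finite configurations go back to Dehn's theorem on tiling by squares [4]. Algebraicity arises for tilings by similar rectangles [7,15] and for periodic directions on translation surfaces [1]. Our treatment of the part of the network without gains is in this tradition. Lemma 5.1 is a finite dimensional form of a known link between rank one operators and distributive subspace lattices [17]. The alternative in Theorem 6.2 resembles the one between subfields and perturbed frame matrices in matroid structure theory [8], which we do not use.

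## 2. Monotonization of integer matrices

Let $A$ be an integer matrix. For each $j$, let $Y_j$ be a uniformly random point of the facet $y_j=0$ of the cube $[0,1]^m$, and put

$$w_j(v)=\Pr\big[\lfloor AY_j\rfloor=v\big],\qquad v\in\mathbb Z^n,$$

with the floor taken in each coordinate. The nodes of the network are the vectors $\lfloor Ay\rfloor$ for $y\in[0,1]^m$. Whenever $w_j(v)>0$, column $j$ receives a copy of weight $w_j(v)$. This copy has entry $-w_j(v)$ in row $v$ and entry $w_j(v)$ in row $v+a_j$. All gains therefore equal 1.

**Lemma 2.1.** *This network is a monotonization of the integer matrix $A$. It has at most $\prod_{i=1}^n\big(1+\sum_j|a_{ij}|\big)$ nodes.*

**Proof.** The node count follows from the range of each coordinate of $Ay$. The weights of each column sum to 1.

Suppose $\tilde A\tilde x=0$. Multiply the equation of each node $v$ by the vector $v$ and add. A copy $\alpha$ of column $j$ contributes $w_\alpha\tilde x_\alpha a_j$, so $AS\tilde x=0$.

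Now suppose $Ax=0$. For smooth $\psi$ on $\mathbb R^n$, the function $\psi(Ay)$ has derivative zero in the direction $x$. Integrating that derivative over the cube gives

$$\sum_j x_j\big(\mathbb E\,\psi(AY_j+a_j)-\mathbb E\,\psi(AY_j)\big)=0 .$$

By bounded convergence this also holds when $\psi$ is the indicator of $v+[0,1)^n$. It then reads $\sum_jx_j\big(w_j(v-a_j)-w_j(v)\big)=0$, which is row $v$ of $\tilde ACx=0$. □

### 2.1. An extension to algebraic entries

**Lemma 2.2.** *Every algebraic matrix can be monotonized.*

**Proof.** We may assume that the entries of $A$ lie in a number field $K\subset\mathbb R$, of degree $d$. The real algebra $V=\mathbb R\otimes_{\mathbb Q}K$ is a product of copies of $\mathbb R$ and $\mathbb C$. The map $\sigma(\gamma\otimes t)=\gamma t$ is the projection onto one real factor. Let $\varepsilon$ be the identity element of that factor, so that

$$\sigma(\varepsilon)=1,\qquad \varepsilon\cdot(1\otimes t)=t\varepsilon\quad(t\in K).$$

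Choose a basis of $V$ in the half-space $\sigma>0$ whose cone contains $\varepsilon$ in its interior. These conditions are open and $1\otimes K$ is dense in $V$, so the basis can be taken from $1\otimes K$. Thus $\varepsilon=\sum_{k=1}^d\gamma_k\otimes t_k$ with real $\gamma_k>0$ and positive $t_k\in K$, and $\sum_k\gamma_kt_k=1$.

Let $B$ have the columns $\gamma_k\otimes t_ka_j\in V^n$, indexed by pairs $(j,k)$. In coordinates given by a $\mathbb Q$-basis of $K$, this is an integer matrix up to column scaling. By Lemma 2.1 it has a monotonization.

The kernel of $A$ is spanned by vectors $x\in K^m$. For such a vector put $\hat x_{jk}=x_j$. Then

$$B\hat x=\sum_jx_j\,\varepsilon\cdot(1\otimes a_j)=\varepsilon\cdot\Big(1\otimes\sum_jx_ja_j\Big)=0 .$$

Conversely, applying $\sigma$ to any relation $B\hat x=0$ gives $\sum_j\big(\sum_k\gamma_kt_k\hat x_{jk}\big)a_j=0$.

Now regard each copy of column $(j,k)$ of $B$ as a copy of column $j$ of $A$, and multiply its weight by $\gamma_kt_k$. Both parts of (1) follow by composition. □

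## 3. The structure of a monotonization

We first assign two vectors to each node.

**Lemma 3.1.** *Suppose $A$ has a monotonization with at most $N$ nodes. Then there is an LP2 matrix $(g_{v\alpha})$ with at most $N$ rows and with columns partitioned into sets $E_j$, together with positive weights summing to 1 on each $E_j$ and vectors $p_v,q_v\in\mathbb R^n$, such that*

$$\sum_{\alpha\in E_j}g_{v\alpha}=q_v^{T}a_j\qquad\text{for all }v,j, \tag{2}$$

$$\sum_v g_{v\alpha}\,p_v=w_\alpha a_j\qquad\text{for all }j\text{ and }\alpha\in E_j. \tag{3}$$

**Proof.** Start with $(g_{v\alpha})=\tilde A$. By (1), row $v$ of $\tilde AC$ vanishes on $\ker A$, so it has the form $q_v^TA$. This is (2). Likewise $AS$ vanishes on $\ker\tilde A$, so $AS=P\tilde A$ for some matrix $P$. Its columns $p_v$ satisfy (3).

It remains to remove zero weights. Delete every row with $p_v=0$. Whenever $p_u=\lambda p_v$ with $u\ne v$, add $\lambda$ times row $u$ to row $v$, add $\lambda q_u$ to $q_v$, and delete row $u$. These steps preserve (2), (3) and the LP2 property. Afterwards the $p_v$ are nonzero and pairwise independent. By (3), a column of weight zero is now a zero column, and we delete it. □

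For each monotonization we fix one such system, and "node" and "copy" refer to it from now on. Summing (3) over $E_j$ and using (2) gives

$$\sum_v p_vq_v^T\,a_j=a_j\qquad\text{for all }j. \tag{4}$$

**Definition 2.** A subspace $U\subseteq\mathbb R^n$ is *respected* if every node has $p_v\in U$ or $q_v\perp U$. Equivalently, every matrix $p_vq_v^T$ maps $U$ into itself.

Let $e_1,\dots,e_n$ be the unit vectors, and let $H_r=\{z\in\mathbb R^n:z_r=0\}$. Respecting these hyperplanes forces sparsity.

**Lemma 3.2.** *If $H_r$ is respected for every $r$ in a set $R$ of rows, then each column of $A$ has at most two nonzeroes in $R$.*

**Proof.** Suppose $a_j$ is nonzero in three rows of $R$, say rows $1,2,3$. Write $\bar z$ for the projection of $z$ onto these three coordinates.

Call $v$ *active* if $q_v\neq0$. For active $v$, the vector $\bar p_v$ has at most one nonzero coordinate. Otherwise $q_v$ would be orthogonal to two distinct hyperplanes, and hence zero.

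Let $Z$ be the set of nodes for which $\bar p_v$ lies in the plane spanned by $\bar e_1$ and $\bar a_j$, but not on the line $\mathbb R\bar a_j$. This plane contains neither $\bar e_2$ nor $\bar e_3$. So an active node is in $Z$ exactly when $\bar p_v$ is a nonzero multiple of $\bar e_1$.

By (3), a copy of $j$ with a nonzero in a row of $Z$ has two nonzeroes, both in rows of $Z$. Summing (3) over these copies and using (2) shows that

$$\sum_{v\in Z}(q_v^Ta_j)\,\bar p_v$$

is a multiple of $\bar a_j$. It is also a multiple of $\bar e_1$, so it is zero. But by (4) its first coordinate is $a_{1j}\ne0$, a contradiction. □

### 3.1. Removing the gains

A set of nonzero columns is *connected* if it cannot be split into two nonempty parts whose spans meet only in $0$. Eigenspaces for distinct eigenvalues are independent. Hence, if every column of a connected set is an eigenvector of a matrix, that matrix acts as a scalar on their span.

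Let $F$ be a connected set of columns of $A$, and suppose that its span $U$ is *not* respected. Put $O=\{v:p_v\notin U\}$. Call a copy of a column of $F$ *outer* if it has a nonzero in a row of $O$. There is at least one outer copy, since otherwise (2) would give $q_v\perp U$ for all $v\in O$.

Choose a linear functional $\lambda$ that vanishes on $U$ but on no $p_v$ with $v\in O$. For each $v\in O$, multiply row $v$ and $q_v$ by $\lambda(p_v)$, and divide $p_v$ by the same number. This preserves (2) and (3), and now $\lambda(p_v)=1$ on $O$.

Applying $\lambda$ to (3) shows that the entries of an outer copy $\alpha\in E_j$ in the rows of $O$ sum to zero. Its two nonzeroes are therefore $f_\alpha>0$ and $-f_\alpha$, in rows $v$ and $u$ that both lie in $O$. We write $\alpha=(u,v)$. The outer copies thus form a network without gains, and

$$p_v-p_u=t_\alpha a_j,\qquad t_\alpha=w_\alpha/f_\alpha. \tag{5}$$

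A *deformation* of $F$ assigns a vector $a_j'\in\mathbb R^n$ to each $j\in F$. It is *trivial* if there is a matrix $M$ with $a_j'-Ma_j\in\mathbb Ra_j$ for all $j\in F$. The trivial deformations are the first order effects of row operations and column scalings.

**Lemma 3.3.** *In this situation, let $(a'_j)$ be a deformation of $F$. Suppose there are vectors $z_v$, $v\in O$, such that*

$$z_v-z_u-t_\alpha a_j'\in\mathbb Ra_j \tag{6}$$

*for every outer copy $\alpha=(u,v)\in E_j$. Then the deformation is trivial.*

**Proof.** By (2), any vectors $z_v$ and any $j\in F$ satisfy

$$\sum_{\text{outer }\alpha=(u,v)\in E_j}f_\alpha(z_v-z_u)=\Big(\sum_{v\in O}z_vq_v^T\Big)a_j. \tag{7}$$

First take $z_v=p_v$. By (5) the left side is $\mu_ja_j$, where $\mu_j$ is the total weight of the outer copies of $j$. Since $F$ is connected, the eigenvalues $\mu_j$ have a common value $\mu$. Since an outer copy exists and weights are positive, $\mu>0$.

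Now take the vectors in (6). The left side of (7) lies in $\mu a_j'+\mathbb Ra_j$. So $M=\mu^{-1}\sum_{v\in O}z_vq_v^T$ shows that the deformation is trivial. □

We obtain solutions of (6) in two ways. The first uses a *derivation* of $\mathbb R$, that is, an additive map $D:\mathbb R\to\mathbb R$ with $D(xy)=xDy+yDx$. We apply it to vectors and matrices entry by entry.

**Corollary 3.1.** *Let $F$ be a connected set of columns and $D$ a derivation. If the deformation $(Da_j)_{j\in F}$ is nontrivial, then every monotonization respects the span of $F$.*

**Proof.** Otherwise, applying $D$ to (5) gives (6) with $z_v=Dp_v$, contrary to Lemma 3.3. □

The second way is quantitative, and applies to integer data as well.

**Lemma 3.4.** *Fix a connected set $F_0$ of vectors spanning $U\subseteq\mathbb R^n$, and independent vectors $y,y'\in U$. For each $N$ there is a finite set $\mathcal P_N$ of nonzero polynomials with the following property. Suppose the columns of $A$ include $F_0$ and $y+\theta y'$, and some monotonization of $A$ with at most $N$ nodes does not respect $U$. Then $\theta$ is a root of a member of $\mathcal P_N$. Moreover:*

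*(a) The coefficients lie in the field generated by the entries of $F_0,y,y'$.*

*(b) For $N\ge2$, the members of $\mathcal P_N$ have at most $2^{O(N\log N)}$ roots in total. The implied constant depends only on $n$ and $|F_0|$.*

*(c) Suppose $F_0,y,y'$ are integral, and $h$ bounds both the absolute entries of $F_0$ and all sums $|y_i|+|y_i'|$. Then every integer root has absolute value at most $(4h)^{nN}$.*

**Proof.** The set $F=F_0\cup\{y+\theta y'\}$ is connected and spans $U$. Form its outer network. Let $a_j(X)$ be $y+Xy'$ for the added column, and the constant $a_j$ for $j\in F_0$.

Consider unknown vectors $\pi_v\in\mathbb R^n$, $v\in O$. For each outer copy $(u,v)\in E_j$, require $\pi_v-\pi_u$ to be parallel to $a_j(X)$:

$$(\pi_v-\pi_u)_k\,a_j(X)_l-(\pi_v-\pi_u)_l\,a_j(X)_k=0\qquad(k<l).$$

Write this linear system as $L(X)\pi=0$. By (5), $L(\theta)p=0$.

Suppose $L(\theta)$ has the largest rank among the matrices $L(X)$. Fix a maximal nonsingular submatrix of $L(\theta)$, hold the remaining unknowns at their values in $p$, and apply Cramer's rule. This gives a differentiable solution $\pi(X)$ near $\theta$ with $\pi(\theta)=p$. Since $a_j(X)\ne0$, we have

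$$\pi_v(X)-\pi_u(X)=t_\alpha(X)\,a_j(X)$$

with $t_\alpha(X)$ differentiable. Differentiating at $\theta$ gives (6), for the deformation that is zero on $F_0$ and $y'$ on the added column.

By Lemma 3.3 this deformation is trivial. The corresponding matrix $M$ has every vector of $F_0$ as an eigenvector, so it is scalar on $U$. Then $y'\in\mathbb R(y+\theta y')$, which contradicts independence.

So the rank drops at $\theta$, and $\theta$ is a root of a minor of $L(X)$ that is not identically zero. Let $\mathcal P_N$ consist of all such minors, over all networks on at most $N$ nodes with arcs labelled by $F$. Then (a) holds.

A minor has order and degree at most $nN$. Each row of $L$ is determined by $(u,v,j,k,l)$, so there are $O(N^2)$ possible rows. Counting the choices of rows and columns gives (b).

For (c), a row of $L$ has at most four nonzero entries, and the absolute values of the coefficients of each entry sum to at most $h$. The coefficients of a minor are therefore integers of absolute value at most $(4h)^{nN}$. A nonzero integer root divides the lowest nonzero coefficient. □

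## 4. Application to a single column with three nonzeroes

Consider the matrix

$$A(\theta)=\begin{bmatrix}1&0&0&1&0&1&1&0&\theta&1\\0&1&0&1&1&0&\theta&1&0&1\\0&0&1&0&1&1&0&\theta&1&1\end{bmatrix}.$$

If any entry of its last column is changed to zero, then six nodes suffice for every $\theta$.

**Theorem 4.1.** *For real $\theta$, the matrix $A(\theta)$ can be monotonized if and only if $\theta$ is algebraic. For integer $\theta\ge2$, the least number $N$ of nodes in a monotonization satisfies*

$$\tfrac16\log_2\theta\le N\le(\theta+6)^3 .$$

**Proof.** Sufficiency and the upper bound follow from Lemmas 2.2 and 2.1.

Take any monotonization with $N$ nodes. By Lemma 3.2, applied to the last column, some coordinate plane is not respected. For a suitable ordering $k,l$ of its coordinates, that plane contains the connected set of columns $F_0=\{e_k,e_l,e_k+e_l\}$ and the column $e_k+\theta e_l$. Lemma 3.4(a) shows that $\theta$ is algebraic. For integer $\theta$, Lemma 3.4(c) with $h=1$ and $n=3$ gives $\theta\le64^N$. □

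In particular, no monotonization procedure for these integer matrices can be strongly polynomial, because the size of its output is not bounded by any function of $n$ and $m$.

## 5. Application to classes of matrices

For subspaces $U_1,\dots,U_t$ of $\mathbb R^n$, let $\mathcal C$ be the class of real matrices in which each column lies in some $U_i$. Taking the coordinate planes gives the LP2 matrices. The following lemma turns respected subspaces into coordinate subspaces.

**Lemma 5.1.** *Let $U_1,\dots,U_t$ be subspaces of a finite dimensional real space $W$. Suppose the identity of $W$ is a sum of maps of rank at most one, each of which maps every $U_i$ into itself. Then $W$ has a basis such that each $U_i$ is spanned by some of the basis vectors.*

**Proof.** We use induction on $\dim W$, the case $W=0$ being trivial. Write $I=\sum_vR_v$. Some $R_v$ has nonzero trace, and dividing it by its trace gives a rank one projection $P$ that preserves every $U_i$. With $W'=\ker P$ we have

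$$W=PW\oplus W',\qquad U_i=PU_i\oplus(U_i\cap W').$$

The restrictions of the maps $(I-P)R_v$ to $W'$ have rank at most one, sum to the identity of $W'$, and preserve each $U_i\cap W'$. Take the basis of $W'$ given by induction and add a nonzero vector of $PW$. □

**Theorem 5.1.** *Suppose every $U_i$ has dimension at least two. The following are equivalent.*

1. *Every matrix in $\mathcal C$ can be monotonized.*
2. *Every matrix in $\mathcal C$ can be monotonized with two copies of each column.*
3. *There is a basis of $\mathbb R^n$ such that each $U_i$ is spanned by two of its vectors.*

*If these fail and the $U_i$ have rational bases, then for all large integers $\theta$ the class contains an integer matrix, with a fixed number of columns and entries $O(\theta)$, whose monotonizations all have $\Omega(\log\theta)$ nodes.*

**Proof.** Statement 3 implies statement 2 by Hochbaum's transformation [12, Lemma 2.1], and statement 2 implies statement 1. Suppose statement 3 fails. In the rational case, choose the matrix $Q$ and the bases below to be integral.

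If some $U_i$ has dimension at least three, let $Q$ be a matrix with three independent columns from $U_i$. Then $QA(\theta)$ belongs to $\mathcal C$ and has the same kernel as $A(\theta)$. Theorem 4.1 gives both the failure of statement 1 and the lower bound.

Otherwise each $U_i$ is a plane, with a basis $y_i,y_i'$. By deleting dependent rows we may assume that the planes span $\mathbb R^n$. Let $B(\theta)\in\mathcal C$ have the columns

$$y_i,\quad y_i',\quad y_i+y_i',\quad y_i+\theta y_i'\qquad(i=1,\dots,t).$$

In any monotonization of $B(\theta)$, equation (4) gives $\sum_vp_vq_v^T=I$. If all the $U_i$ were respected, Lemma 5.1 would give statement 3. So some $U_i$ is not respected, and Lemma 3.4 applies to it.

By part (a) of that lemma, no monotonization exists when $\theta$ is transcendental over the field generated by the entries of the bases. In the rational case, part (c) gives the lower bound. □

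The assumption on dimensions is needed. The ten lines spanned by the columns of $A(\theta)$, for a large integer $\theta$, define a class that satisfies statement 1 by Lemma 2.1. It violates statement 2 by Theorem 4.1.

## 6. Two results for well connected matrices

Let $F_r$ be the set of columns of $A$ that vanish in row $r$, and put $F_{rk}=F_r\cap F_k$.

**Definition 3.** A matrix with $n\ge4$ rows is *well connected* if, for all $r\ne k$, the set $F_{rk}$ is connected and spans $H_r\cap H_k$.

For a matrix $[B\ \ I]$ with slack variables, this is a condition on the zero pattern alone. View the supports of the columns of $B$ as the edges of a hypergraph on the rows. The condition says that the hypergraph stays connected when any two rows are removed together with their incident edges.

Let $A$ be well connected and let $r,k,l$ be distinct. The spans of the connected sets $F_{rk}$ and $F_{rl}$ meet in dimension $n-3\ge1$. Hence $F_{rk}\cup F_{rl}$ is connected, and it spans $H_r$. The same is true of $F_r$, since adding nonzero vectors from the span of a connected set keeps it connected.

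### 6.1. Generic entries

**Theorem 6.1.** *Let $A$ be well connected. Suppose that the nonzero entries in its columns with two or more nonzeroes are algebraically independent over $\mathbb Q$. Then $A$ can be monotonized if and only if it is an LP2 matrix.*

**Proof.** Sufficiency is Hochbaum's theorem. For necessity, take a monotonization, after scaling each column with one nonzero to a unit vector.

Fix a row $r$. Since $F_r$ is connected and spans $H_r$, it contains a column that is nonzero in two rows $k$ and $l$. Write this column as $y+\theta e_k$, where $\theta$ is its entry in row $k$. Then $y$ and $e_k$ are independent vectors of $H_r$.

This column does not belong to $F_0=F_{rk}\cup F_{rl}$. So $\theta$ is transcendental over the field generated by the entries of $F_0$ and $y$. By Lemma 3.4(a), $H_r$ is respected. This holds for every $r$, and Lemma 3.2 completes the proof. □

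For each fixed zero pattern, the independence assumption holds for almost every choice of real entries. There is also a version for integer entries.

**Corollary 6.1.** *Fix the zero pattern of a well connected matrix that is not LP2. Fill its nonzero positions independently and uniformly from $\{1,\dots,\Delta\}$. With probability tending to 1 as $\Delta\to\infty$, every monotonization of the resulting matrix has $\Omega(\log\Delta/\log\log\Delta)$ nodes.*

**Proof.** Each nonzero minor of the original matrix defines a nonzero polynomial in the random entries. It therefore vanishes with probability $O(1/\Delta)$. If none of them vanishes, no set of columns loses rank. The rank of each $F_{rk}$ remains $n-2$, so the random matrix is well connected.

For each row $r$, select the entry $\theta$ and the set $F_0$ as in the preceding proof, and condition on all other entries. These determine $F_0$ and $y$. When $F_0$ is connected and spans $H_r$, Lemma 3.4(b) shows that at most $2^{O(N\log N)}$ values of $\theta$ admit a monotonization with at most $N$ nodes that does not respect $H_r$.

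By Lemma 3.2, every monotonization fails to respect some $H_r$. So one with at most $N$ nodes exists with probability at most $2^{O(N\log N)}/\Delta$. This tends to zero for $N=\lfloor c\log\Delta/\log\log\Delta\rfloor$, where $c>0$ is a small constant depending on the pattern. □

### 6.2. Arbitrary entries

We use the standard fact that for every transcendental real number $\theta$ there is a derivation $D$ of $\mathbb R$ with $D\theta\ne0$ [16, Chapter VIII, §5].

**Lemma 6.1.** *If $A$ has rank $n$ and is not algebraic, then there is a derivation $D$ for which the deformation $(Da_j)_{j=1}^m$ is nontrivial.*

**Proof.** After permuting columns, row operations and column scalings bring $A$ to the form $\hat A=QA\Lambda=[I\ \ B]$. We may also arrange that $B$ has entries 1 on a spanning forest of the bipartite graph of its nonzeroes. Some entry of $B$ is transcendental. Choose $D$ that does not vanish on it.

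Suppose $(Da_j)$ is trivial, with matrix $M$. By the product rule,

$$D\hat a_j=\hat M\hat a_j-\nu_j\hat a_j,\qquad \hat M=(DQ+QM)Q^{-1},$$

for some scalars $\nu_j$. The unit columns force $\hat M$ to be diagonal, say with entries $\rho_i$. Hence $D\hat a_{ij}=(\rho_i-\nu_j)\hat a_{ij}$.

The entries equal to 1 give $\rho_i=\nu_j$ along the forest, and therefore at every nonzero entry of $B$. So $DB=0$, contrary to the choice of $D$. □

**Theorem 6.2.** *Let $A$ be well connected, with at most $s\le n-2$ nonzeroes per column. Suppose that no deletion of at most $s$ rows leaves an LP2 matrix. Then $A$ can be monotonized if and only if it is algebraic.*

The assumption on deleting rows holds, for example, if $A$ has $s+1$ columns with disjoint supports and at least three nonzeroes each.

**Proof.** Sufficiency is Lemma 2.2. Suppose that $A$ has a monotonization and is not algebraic. A well connected matrix has rank $n$, so we may take $D$ from Lemma 6.1.

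Let $T$ be the set of rows $r$ for which $(Da_j)_{j\in F_r}$ is trivial. By Corollary 3.1, $H_r$ is respected for every $r\notin T$. By Lemma 3.2, deleting the rows of $T$ leaves an LP2 matrix. Hence $|T|\ge s+1$.

Choose $T'\subseteq T$ with $|T'|=s+1$, and a row $k\notin T'$. For each $r\in T'$, take a matrix $M_r$ with

$$Da_j-M_ra_j\in\mathbb Ra_j\qquad(j\in F_r).$$

Subtracting a multiple of $I$, we may assume that the $(k,k)$ entry of $M_r$ is zero.

For distinct $r,r'\in T'$, every column of the connected set $F_{rr'}$ is an eigenvector of $M_r-M_{r'}$. This difference is therefore scalar on $H_r\cap H_{r'}$. That subspace contains $e_k$, so the scalar is zero.

We can thus define a matrix $M$ unambiguously by $Me_i=M_re_i$, for any $r\in T'\setminus\{i\}$. It agrees with $M_r$ on $H_r$ for each $r\in T'$.

Every column has at most $s$ nonzeroes, so it lies in $F_r$ for some $r\in T'$. Consequently $Da_j-Ma_j\in\mathbb Ra_j$ for all $j$. This contradicts the choice of $D$. □

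Apart from matrices that are not well connected, Theorem 6.2 leaves open those that are within $s$ rows of LP2. Among the matrices that are not well connected, the main open case is a dense matrix with generic entries. There, no connected set of two or more columns spans a proper subspace, so the method of Section 3 gives no information. We also do not know the true growth rate between the two bounds of Theorem 4.1.
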